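# ON THE CONVERGENCE OF THE NINE-POINT SCHEME FOR DEGENERATE AND SINGULAR STOCHASTIC CONTROL IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual nine-point difference scheme for Bellman equations is not monotone when mixed derivatives are present. We prove that in two dimensions it nevertheless selects viscosity solutions. Drift and diffusion are controlled, with Lipschitz coefficients, and every diffusion matrix may be degenerate. We assume that no control removes all the noise and that each direction receives noise from some control. Bounded sequences of discrete solutions are then locally precompact, and their limits are viscosity solutions. With a positive discount, on the torus or on a square with noncharacteristic boundary and $C^2$ Dirichlet data, discrete solutions exist for small steps and all of them converge uniformly. We also prove the interior result for singular control of a nondegenerate diffusion, when the directions of action are close to the axes. It applies to the two-stock investment-consumption problem with small comparable transaction costs, away from the lines where that problem degenerates. In dimension seven or more, discrete solutions can converge to a wrong limit, even for a uniformly elliptic equation.

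**Key words.** Bellman equation, singular control, transaction costs, viscosity solution, non-monotone scheme.

**AMS subject classifications.** 65N06, 65N12, 49L25, 93E20, 35J70

## 1. Introduction.

The subject of this paper is the simplest finite difference approximation of a Bellman equation in two variables. Pure second derivatives are replaced by three-point differences, the mixed derivative by the centered four-point difference, and first derivatives by centered or upwind differences. As soon as the mixed derivative is present, two of the corner weights are negative. The discrete problem is then not the control problem of a Markov chain, and the convergence theorem of Barles and Souganidis [4] does not apply.

Akian, Menaldi and Sulem [1, §5] proposed this scheme for general degenerate Bellman equations and used it to compute optimal portfolios under transaction costs. They observed convergence numerically and named three obstacles to a proof: the lack of a discrete maximum principle, the degeneracy of the operator, and the singular control. Later work has mostly changed the scheme. By a theorem of Motzkin and Wasow [14], no fixed stencil gives consistent monotone approximations of all elliptic operators; see also Reisinger [15]. Wide stencils were therefore developed by Bonnans and Zidani [6], Debrabant and Jakobsen [8], and Ma and Forsyth [13]. Among non-monotone methods, Smears and Süli [17] treat uniformly elliptic equations under the Cordes condition by discontinuous Galerkin elements. Feng and Lewis [10] study narrow stencils with an added stabilization term, also under uniform ellipticity. Awanou [3] analyzes standard differences for the Monge–Ampère equation through regularized interior problems, and Basti and Camilli [5] give a convergence criterion based on local comparison. We know of no published convergence theorem for the unmodified scheme that allows degenerate controlled diffusions or gradient constraints.

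Our purpose is to prove such theorems in the plane. Theorem 3.1 covers degenerate equations under the assumptions (A.1)–(A.3) below. It requires no diagonal dominance, no smallness of the data and no regularity of the solution or of the feedback. Theorem 4.1 covers singular control of a nondegenerate diffusion in directions close to the axes. We do not treat degeneracy and singular control at the same point, and we claim neither uniqueness of discrete solutions nor a rate.

The maximum principle is replaced by a determinant. Two $2\times2$ matrices that solve the same elliptic equation have a difference with nonpositive determinant. On the other hand, the determinant of the nine-point Hessian is a discrete divergence plus a square. The unweighted form of this fact is the classical discrete Miranda–Talenti identity. Averaging determinants of differences is an idea of Šverák [18], and the sign of the distributional determinant is used for degenerate equations by Lamy and Tione [12]. The main difficulty here is that the discrete Hessians may concentrate on curves across which the gradient jumps. There we use the convexity of the Bellman operator, much as De Lellis, Otto and Westdickenberg [9] use convexity to recover viscosity solutions from a single entropy inequality.

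The scheme is described in §2. Degenerate equations are studied in §3. In §4 we turn to variational inequalities and to the investment-consumption problem. In §5 we show that the restriction on the dimension cannot simply be dropped.

## 2. Formulation of the problem.

Let $\Omega\subset\mathbb R^2$ be bounded and open, and let $\mathcal A$ be a compact metric space. We consider

$$\max_{\alpha\in\mathcal A}\{a(x,\alpha):D^2u+b(x,\alpha)\cdot Du-\beta(x,\alpha)u+f(x,\alpha)\}=0\quad\text{in }\Omega,\tag{1}$$

where $a:X=\operatorname{tr}(aX)$. A continuous function is a viscosity subsolution (resp. supersolution) if the left-hand side is nonnegative (resp. nonpositive) on test functions touching it from above (resp. below) [7]. Our assumptions are the following.

**(A.1)** $a=\sigma\sigma^T$. The functions $\sigma,b,\beta,f$ are continuous on $\overline\Omega\times\mathcal A$, and $\sigma,b$ are Lipschitz in $x$, uniformly in $\alpha$.

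**(A.2)** $a(x,\alpha)\ne0$ for all $(x,\alpha)\in\overline\Omega\times\mathcal A$.

**(A.3)** $\max_\alpha a(x,\alpha)z\cdot z>0$ for all $x\in\overline\Omega$ and $z\neq0$.

Let $u$ be a function on a translate of $h\mathbb Z^2$, and let $D_i^\pm u$ be its forward and backward differences. We denote by $p$ and $H$ its centered gradient and its nine-point Hessian:

$$p_i=\tfrac12(D_i^++D_i^-)u,\qquad H_{ii}=D_i^+D_i^-u,\qquad H_{12}=\tfrac14(D_1^++D_1^-)(D_2^++D_2^-)u.\tag{2}$$

The scheme is

$$\max_{\alpha\in\mathcal A}\{a_h:H+b_h\cdot p-\beta_hu+f_h\}=0\tag{3}$$

at every node whose stencil lies in $\overline\Omega$. Here $a_h\ge0$, and the coefficients $a_h,b_h,\beta_h,f_h$ are continuous in $\alpha$ and converge uniformly to $a,b,\beta,f$ as $h\to0$.

*Remark 2.1.* The centered scheme has $a_h=a$. The upwind scheme has $a_h=a+\frac h2\operatorname{diag}(|b_1|,|b_2|)$. These are the two discretizations (75)–(78) of [1].

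*Remark 2.2.* Assumption (A.3) is the weak nondegeneracy condition of Krylov [11]. It allows all the matrices $a(x,\alpha)$ to have rank one, with variable or irrational directions. It also allows a controller to choose a correlation in the whole interval $[-1,1]$.

## 3. The degenerate Bellman equation.

Our main result is as follows.

**THEOREM 3.1.** *Assume (A.1)–(A.3).*

(i) *Every locally uniformly bounded sequence of solutions of (3), with $h\to0$, has a subsequence that converges locally uniformly to a viscosity solution of (1).*

(ii) *Let $\beta>0$, $\Omega=(0,1)^2$ and $1/h\in\mathbb N$. Impose either periodic conditions, with periodic coefficients, or the Dirichlet condition $u=u^0\in C^2(\overline\Omega)$. In the second case, assume that $a(x,\alpha)n\cdot n>0$ for all $\alpha$ on each closed side of $\Omega$, where $n$ is the normal to that side. Then (3) has a solution for all small $h$. Any choice of such solutions converges uniformly to the unique continuous viscosity solution of the boundary value problem.*

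The tools are developed in §§3.1–3.3. Part (i) is proved in §3.4 and part (ii) in §3.5.

### 3.1. A discrete identity.

Let $\nabla_iz(x)=[z(x+\frac h2e_i)-z(x-\frac h2e_i)]/h$, and let $A_iz(x)$ be the mean of the same two values. The cross difference $c=\nabla_1\nabla_2u$ is defined at the centers of the cells, and $H_{12}=A_1A_2c$. We denote by $\kappa$ the standard deviation of the four values of $c$ around a node:

$$\kappa^2=A_1A_2(c^2)-H_{12}^2 .$$

**LEMMA 3.2.** *For every finitely supported grid function $\eta$,*

$$\sum\eta(\det H-\kappa^2)=\sum(\nabla_1\nabla_2\eta)(A_2\nabla_1u)(A_1\nabla_2u)-\tfrac12\sum(\nabla_2^2A_1\eta)(\nabla_1u)^2-\tfrac12\sum(\nabla_1^2A_2\eta)(\nabla_2u)^2.\tag{4}$$

*Proof.* Put $P=\nabla_1u$ and $Q=\nabla_2u$, so that $c=\nabla_2P=\nabla_1Q$ and $\det H-\kappa^2=\nabla_1P\,\nabla_2Q-A_1A_2(c^2)$. Sum by parts in $x_1$ and then in $x_2$, using $\nabla_i(yz)=\nabla_iy\,A_iz+A_iy\,\nabla_iz$. This gives

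$$\sum\eta\nabla_1P\nabla_2Q=\sum\big[c^2A_1A_2\eta+cA_2P\,\nabla_2A_1\eta+cA_1Q\,\nabla_1A_2\eta+A_2P\,A_1Q\,\nabla_1\nabla_2\eta\big].$$

Since $cA_2P=\frac12\nabla_2(P^2)$ and $cA_1Q=\frac12\nabla_1(Q^2)$, one more summation by parts gives (4). □

The following notation is used throughout. The eigenvalues of $H$ are $\lambda_1\le\lambda_2$, and $\xi$ is a unit eigenvector for $\lambda_1$. We set

$$m=\max(-\lambda_1,0),\qquad g=\max(\lambda_2,0),\qquad w=1+|p|.$$

We let $v$ be the largest absolute difference quotient of $u$ over the edges of the stencil. Grid functions, including the coefficients of (3), are extended as constants on the squares $Q_y$ of side $h$ centered at the nodes $y$. Lemma 3.2 is applied to a smooth weight through its averages on these squares.

Let $U\in C^{1,1}$ be the combination of centered biquadratic B-splines with coefficients $u(y)$. On $Q_y$, $\partial_{11}U$ is a convex combination of the values of $H_{11}$ at $y$ and $y\pm he_2$. These values differ by differences of $c$. Likewise, $\partial_{12}U$ is a convex combination of the four values of $c$, and the mean of $\partial_1U$ is $p_1+\frac{h^2}6\nabla_2^2p_1$. With a bar denoting the mean over $Q_y$, we obtain on $Q_y$

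$$\begin{gathered}|D^2U-H|\le C\kappa,\qquad |\overline{DU}-p|\le Ch\kappa,\qquad h|H|\le C\,\overline{|DU|}+Ch\kappa,\\ |DU|+|p|+h|H|+h\kappa\le Cv,\qquad v\le|p|+Ch(|H|+\kappa).\end{gathered}\tag{5}$$

The third inequality uses the equivalence of norms on polynomials of bounded degree.

### 3.2. A priori estimates.

The next definition isolates what is common to §3 and §4.

**DEFINITION 3.3.** *A sequence $u_h$, $h\to0$, is tame if on each ball compactly contained in $\Omega$ there are a constant $K$ and grid functions $Y$ such that, for small $h$,*

$$|u_h|\le K,\qquad \kappa+g\le KY,\qquad -\lambda_2\le K(Y+w),\qquad Y\le K(w+|H|+\kappa),\tag{6}$$

*and, for every smooth $\eta\ge0$ supported in the ball,*

$$\int\eta Y^2\le K\int\eta\,(\kappa^2-\det H+w^2+w|H|)+Kh\|D\eta\|_\infty\int_{\operatorname{supp}\eta+B_{3h}}(Y+|H|)Y.\tag{7}$$

**PROPOSITION 3.4.** *A tame sequence satisfies, on compact sets and for every $1\le s<\infty$,*

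$$\int Y^2\le C,\qquad\int(w+|DU|)^s(1+|H|)\le C_s,\qquad\int_{B_r}(m+w)\le Cr^{9/10}.\tag{8}$$

*Along a subsequence, $u_h$ converges locally uniformly to a function $u$. The gradients $DU$ and all first difference quotients converge to $Du$ in $L^s_{loc}$, and $h|H|\to0$ in $L^s_{loc}$. Moreover $Du\in BV_{loc}$, $H\rightharpoonup D^2u$ as measures, $D^2u\le GI$ for some $G\in L^2_{loc}$, and*

$$\int\eta(\det H-\kappa^2)\to\langle\operatorname{Det}D^2u,\eta\rangle:=-\frac12\int\operatorname{cof}(D^2\eta)Du\cdot Du\qquad(\eta\in C_c^\infty).\tag{9}$$

*Proof.* By (5) and (6), the matrix $N=CYI-D^2U$ is nonnegative for a suitable $C$, and $|D^2U|\le CY+\operatorname{tr}N$. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. For $s\ge0$ we have $\operatorname{div}(\langle DU\rangle^sDU)=B:D^2U$ with $\langle DU\rangle^sI\le B\le(1+s)\langle DU\rangle^sI$. Integrating against $\eta\ge 0$ gives

$$\int\eta\langle DU\rangle^s|D^2U|\le C_s\int\big(\eta\langle DU\rangle^sY+|D\eta|\langle DU\rangle^{s+1}\big).\tag{10}$$

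Set $Z(r)=1+\|Y\|_{L^2(B_r)}$ for concentric balls, and let $R-r\ge100h$. With $\Delta_h$ the five-point Laplacian,

$$\sum_{i,\pm}(D_i^\pm u_h)^2=\Delta_h(K-u_h)^2+2(K-u_h)\operatorname{tr}H\le\Delta_h(K-u_h)^2+8Kg.$$

Hence $\int v^2\le C(R-r)^{-2}Z(R)$ on the ball of radius $(r+3R)/4$.

We now bound the right-hand side of (7). Lemma 3.2 bounds $\int\eta(\kappa^2-\det H)$ by $C\|D^2\eta\|_\infty\int v^2$. By (5) and (6), $h(Y+|H|)\le C(1+v)$ and

$$\int_{Q_y}w|H|\le C\int_{Q_y}\big(\langle DU\rangle|D^2U|+(1+v)\kappa\big).$$

Using (10) with $s=1$, we obtain

$$Z(r)\le C(R-r)^{-2}Z(R)^{3/4}.$$

Iterate this $k$ times with gaps proportional to $2^{-1},\dots,2^{-k}$, where $2^{-k}$ is of order $\sqrt h$. The product of the resulting constants stays bounded. The crude bound $Z\le Ch^{-2}$ is raised to the power $(3/4)^k$, and $(3/4)^k\log h\to0$. Thus $Y$ and $v$ are locally bounded in $L^2$.

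If $DU$ is locally bounded in $L^{2s}$ with $s\ge1$, then (10) bounds $\langle DU\rangle^{s+1}$ in $W^{1,1}_{loc}\subset L^2_{loc}$. By induction, $DU$ and both sides of (10) are locally bounded for every exponent. Since $h\kappa\le\|\kappa\|_{L^2}\le C$, (5) gives the second estimate in (8) and bounds $v$ in every $L^s$. The third estimate follows from (10) with $s=0$, a cutoff at scale $r$, and the $L^{20}$ bound on $DU$.

The functions $U$ are thus locally bounded in $W^{2,1}$ and in every $W^{1,s}$, which gives compactness. Also $h(|H|+\kappa)$ tends to zero in $L^1$ and is bounded in every $L^s$. This transfers the convergence of $U$ and $DU$ to $u_h$ and its difference quotients. We take for $G$ a weak limit of $CY$. Finally, (9) follows from (4). □

### 3.3. Concentration of the Hessian.

We use the following facts about $Du\in BV_{loc}$ [2, Chapter 3]. The measure $D^2u$ does not charge $\mathcal H^1$-null sets. Outside such a set, every point is either a Lebesgue point of $Du$ or belongs to the jump set $J$. The set $J$ has zero area, and at its points $Du$ has mean limits $p^+\neq p^-$ on the two half-discs determined by a unit normal $n$. For a Lipschitz function $\Phi\in C^1(\mathbb R^2)$, the measure $D[\Phi(Du)]$ equals $D^2u\,D\Phi(Du)$ off $J$, and $(\Phi(p^+)-\Phi(p^-))\,n\,\mathcal H^1$ on $J$.

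We set $S_x=[p^-,p^+]$ on $J$. At Lebesgue points we set $p^\pm=Du(x)$ and $S_x=\{Du(x)\}$.

Take a convergent tame sequence and any grid functions $\alpha_h$ with values in $\mathcal A$. Along a subsequence, the image of $m\,dx$ under $x\mapsto(x,p,DU,\xi,\alpha_h)$ converges weakly to a measure $\Lambda$ in the variables $(x,p,q,\xi,\alpha)$. By (8), test functions may have polynomial growth in $(p,q)$. Write $\Lambda=\mu(dx)\Lambda_x$, where the $\Lambda_x$ are probability measures.

Let $\chi_\delta$ be the normalized indicator of $B_{2\delta}$. Let $\rho_\delta$ be a nonnegative radial mollifier supported in $B_\delta$. A subscript $\delta$ on $u$ or on a weight means convolution with $\rho_\delta$.

**PROPOSITION 3.5.** (a) *We have $D^2u=-\big(\int\xi\otimes\xi\,d\Lambda_x\big)\mu+R\,dx$ with $R\in L^2_{loc}$. For $\mu$-a.e. $x\in J$, $\xi=\pm n$ holds $\Lambda_x$-a.s.*

(b) *For $\mu$-a.e. $x$ and every convex Lipschitz function $\Psi$, $\int\Psi(p)\,d\Lambda_x$ is at most the mean of $\Psi$ on $S_x$. In particular $p\in S_x$ a.s. The function $|p^+|+|p^-|$ is locally $\mu$-integrable.*

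(c) *The functions $\chi_\delta*|Du|^2$ are bounded in $L^1_{loc}(\mu)$ as $\delta\to0$, and*

$$d_\delta(x):=\int\chi_\delta(x-y)\operatorname{dist}(Du(y),S_x)\,dy\to0\quad\text{in }L^1_{loc}(\mu).$$

*Proof.* By (5) and (6), $D^2U=-m\,\xi\otimes\xi+R_h$ with $|R_h|\le C(\kappa+|\lambda_2|)\le C(Y+w)$. Let $R$ be a weak $L^2_{loc}$ limit of $R_h$. Passing to the limit in $D[\Phi(DU)]=D^2U\,D\Phi(DU)$ gives

$$D[\Phi(Du)]=-\Big(\int(\xi\cdot D\Phi(q))\,\xi\,d\Lambda_x\Big)\mu+R\,D\Phi(Du)\,dx.\tag{11}$$

Linear functions $\Phi$ give the formula in (a). Its trace shows that $\mu$ does not charge $\mathcal H^1$-null sets. On $J$, the formula reads

$$\Big(\int\xi\otimes\xi\,d\Lambda_x\Big)\mu=-(p^+-p^-)\otimes n\,\mathcal H^1 .$$

Hence $\xi=\pm n$, $p^+-p^-=-|p^+-p^-|\,n$, and $\mu=|p^+-p^-|\mathcal H^1$ on $J$.

We claim that $q$ is uniformly distributed on $S_x$ under $\Lambda_x$. Compare (11) with the chain rule, for countably many $\Phi$. On $J$ we find that $\int\partial_n\Phi(q)\,d\Lambda_x$ is the mean of $\partial_n\Phi$ on $S_x$, for all $\Phi\in C^1_c$. The difference of the two probability measures is then invariant under translations along $n$, so it vanishes.

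Off $J$ we find $\int\xi\,\big(\xi\cdot(D\Phi(q)-D\Phi(Du(x)))\big)\,d\Lambda_x=0$. Let $\Psi_0(z)=|z|^2/2-\langle z\rangle$. Its Hessian is bounded, vanishes at $0$, and is positive definite elsewhere. Take $\Phi=\partial_i\Psi_0(\cdot-z)$ with $z$ rational, add the $i$th components for $i=1,2$, and let $z\to Du(x)$. This gives $\int D^2\Psi_0(q-Du(x))\xi\cdot\xi\,d\Lambda_x=0$, so $q=Du(x)$ a.s. The claim is proved, and with (8) it gives the integrability in (b).

By Jensen's inequality and (5), $\Psi(p)\le\overline{\Psi(DU)}+Ch\kappa$ on each $Q_y$. Since $m$ is constant on $Q_y$ and $\int mh\kappa\le\|hm\|_2\|\kappa\|_2\to0$, we get $\int\Psi(p)\,d\Lambda_x\le\int\Psi(q)\,d\Lambda_x$. A countable dense family of functions $\Psi$ gives (b).

For (c), let $0\le\eta\le1$ be a cutoff and put $T=\int\eta^2(\chi_\delta*|DU|^2)\operatorname{tr}N$, with $N$ as in Proposition 3.4. Integrating the term $\Delta U$ by parts, we get

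$$T\le C+2\int|DU|\,|D^2U|\;\chi_\delta*(\eta^2|DU|).$$

We have $\chi_\delta*(\eta^2|DU|)\le C\eta(\chi_\delta*|DU|^2)^{1/2}+C$, because $\delta\,\chi_\delta*|DU|\le C\|DU\|_2$. The Cauchy–Schwarz inequality and (8) give $T\le C+C(T+C)^{1/2}$, so $T\le C$. Since $m\le\operatorname{tr}N+CY$, the first assertion follows as $h\to0$. It makes the functions $d_\delta$ uniformly integrable, and they tend to zero $\mu$-a.e. □

We shall use the Aleksandrov estimate in the following form. Let $\varphi$ be a quadratic polynomial with Hessian $P$, and let $u-\varphi$ have a strict maximum at the center of a small closed ball $B'$. For small $\varrho>0$ and then small $\delta$, every function $u_\delta-\varphi-z\cdot x$ with $|z|\le\varrho$ attains its maximum inside $B'$. By the area formula,

$$\int_{\Sigma_\delta}\det(P-D^2u_\delta)\ge\pi\varrho^2,\qquad\Sigma_\delta=\{x\in B':|Du_\delta-D\varphi|\le\varrho,\ D^2u_\delta\le P\}.\tag{12}$$

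The analogous statement holds at a minimum. It suffices to check the viscosity inequalities on such test functions.

**LEMMA 3.6.** *Let $u$ be the limit of a tame sequence. Let $a(x)\ge0$ and $\mathcal F(x,u,p)$ be continuous, and suppose that $\mathcal F$ grows at most linearly in $p$ or that $u$ is locally Lipschitz. If $a:D^2u+\mathcal F(x,u,Du)\le0$ as a measure, then this inequality holds in the viscosity sense.*

*Proof.* Suppose it fails at a strict minimum of $u-\varphi$. On the corresponding set $\Sigma_\delta$ we have $P\le D^2u_\delta\le(\rho_\delta*G)I$. Since $\rho_\delta*G$ converges in $L^2$, (12) bounds the area of $\Sigma_\delta$ from below. If $B'$ and $\varrho$ are small, then $a:D^2u_\delta+\mathcal F(x,u,Du_\delta)$ is bounded below on $\Sigma_\delta$ by a positive constant. But this function differs from the mollification of a nonpositive measure by a term that tends to zero in $L^1$. □

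### 3.4. Proof of Theorem 3.1(i).

Dividing the expression for each control by the trace of its diffusion matrix changes neither the solutions nor the assumptions. We may therefore suppose that $\operatorname{tr}a_h=\operatorname{tr}a=1$.

At a node, an optimal control $\alpha_h$ in (3) gives $\lambda_2\ge a_h:H\ge-Cw$. By (A.3), some control has $a_hz\cdot z\ge1/C$, where $z$ is a unit eigenvector for $\lambda_2$. For this control $a_h:H\le Cw$. Thus

$$-Cw\le\lambda_2\le C(m+w).\tag{13}$$

Considering the three possible sign patterns of the eigenvalues, we obtain $\det H\le Cw|H|-g^2/C$. The sequence is therefore tame, with $Y=\kappa+g$.

We extract a subsequence as in §§3.2–3.3, using the optimal controls $\alpha_h$ in the definition of $\Lambda$. We absorb $-\beta_hu_h$ into $f_h$ and $-\beta u$ into $f$. The operators in (3) and (1) are then written $F_h(X,p,x)$ and $F(X,p,x)$.

For each fixed $\alpha$, the linear inequality contained in (3) passes to the limit in the sense of measures. By Lemma 3.6, $u$ is a supersolution. It remains to prove that it is a subsolution.

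**A correction of the Hessian.** Define

$$E(x,\alpha,p)=\max\{b(x,\alpha')\cdot p+f(x,\alpha'):\ a(x,\alpha')=a(x,\alpha)\}.$$

This function is convex and uniformly Lipschitz in $p$. For the optimal control, $m\,a_h\xi\cdot\xi\le g+Cw$. Hence the measure $(\int a\xi\cdot\xi\,d\Lambda_x)\mu$ is absolutely continuous and vanishes on $J$. By Proposition 3.5(a) and the normalization, $a(x,\alpha)=n^\perp\otimes n^\perp$ a.s. on $J$. So for $\mu$-a.e. $x\in J$, $E(x,\alpha,\cdot)$ is $\Lambda_x$-a.s. equal to a single convex function $E_x$.

Fix a closed ball $B\subset\Omega$ and $\varepsilon>0$. Approximate $x\mapsto E_x$ by a function with finitely many values, and then approximate the indicators of its level sets by nonnegative Lipschitz functions with sum at most one. This gives a function $\psi(x,p)$ such that

$$\int_{J\cap B}\operatorname{err}\,d\mu\le\varepsilon,\qquad\operatorname{err}(x):=\max_{p\in S_x}|\psi(x,p)-E_x(p)|.\tag{14}$$

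We put $\operatorname{err}=0$ off $J$. The function $\psi$ satisfies $|\psi(x,0)|\le C$ and is $C$-Lipschitz in $p$, with $C$ independent of $\varepsilon$. It also satisfies $|\psi(x,p)-\psi(y,p)|\le C_\varepsilon|x-y|(1+|p|)$. Set

$$\hat H=H+\psi(x,p)I.$$

Below, $C$ is independent of $\varepsilon$, and $\operatorname{Lim}$ stands for $\limsup_{\delta\to0}\limsup_{h\to0}$.

**LEMMA 3.7.** *Let $(H',p')$ be one of the following fields.*

(A) *$(H',p')=(H,p)$ on $\Sigma=B$.*

(B) *$p'=Du_\delta$ and $F_h(H',p',y')=0$ on a measurable set $\Sigma\subset B$ depending on $\delta$, with $H'$ and $p'$ bounded uniformly in $h$ and $\delta$.*

*Put $\hat H'=H'+\psi(y',p')I$. Then*

$$\operatorname{Lim}\int_B\int_\Sigma\chi_\delta(y-y')\,\big[\det(\hat H'(y')-\hat H(y))\big]^+dy'\,dy\le C\varepsilon .$$

*Proof.* Let $|y-y'|\le2\delta$. Primed quantities are those of $(H',p')$ at $y'$, and unprimed ones are taken at $y$. Inequality (13) holds for both. We write $o(1)$ for quantities that tend to zero uniformly as $h\to0$, and $\omega(\delta)$ for quantities that tend to zero with $\delta$, for fixed $\varepsilon$.

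*Step 1: moving the base point.* We claim that, for every $\alpha$,

$$a(y,\alpha):H'+b(y,\alpha)\cdot p'+f(y,\alpha)\le\Pi'+o(1)(w'+|H'|),\tag{15}$$

where

$$\Pi'=C\delta^{3/4}(g'+w')+C\delta^{5/4}m'+\omega(\delta)w'.$$

For $y=y'$ this holds without $\Pi'$, by the scheme. In general, write $H'=-m'\xi'\otimes\xi'+R'$ with $|R'|\le C(g'+w')$. We may suppose that the left-hand side of (15) is positive. Then $m'|\sigma(y,\alpha)^T\xi'|^2\le C(g'+w')$. Since $\sigma$ is Lipschitz,

$$(a(y,\alpha)-a(y',\alpha)):H'\le C\delta(g'+w')+C\delta\sqrt{m'(g'+w')}+C\delta^2m'.$$

The claim follows from $2\delta\sqrt{st}\le\delta^{5/4}s+\delta^{3/4}t$.

*Step 2: a pointwise bound.* The determinant of $M=\hat H'-\hat H$ is positive only if $M$ is definite. Suppose first that $M>0$. Then $m'\le m+C(w+w')$, and (13) gives

$$\lambda_{\max}(M)\le C(m+w+w').\tag{16}$$

To bound the other eigenvalue, define for $T>0$ the continuous function

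$$E_T(y,\alpha,p)=\max_{\alpha'}\{b(y,\alpha')\cdot p+f(y,\alpha')-T|a(y,\alpha')-a(y,\alpha)|\}.$$

It decreases to $E$ as $T\to\infty$. Take $\alpha=\alpha_h(y)$, and let $\alpha'$ attain $E_T(y,\alpha,p')$. Then $|a(y,\alpha')-a(y,\alpha)|\le Cw'/T$. Applying (15) to $\alpha'$, we get

$$a(y,\alpha):H'\le-E_T(y,\alpha,p')+\Pi'+Cw'|H'|/T+o(1)(w'+|H'|).$$

On the other hand, optimality gives

$$-a_h:H=b_h\cdot p+f_h\le E_T(y,\alpha,p)+o(1)w.$$

Since $\lambda_{\min}(M)\le a_h:M$, we obtain, after enlarging $\omega$,

$$\lambda_{\min}(M)\le|Z_T|+\Pi'+Cw'|H'|/T+o(1)(w+w'+|H'|).\tag{17}$$

Here

$$Z_T=[E_T(y,\alpha,p)-\psi(y,p)]-[E_T(y,\alpha,p')-\psi(y,p')],\qquad|Z_T|\le C|p-p'|.$$

*Step 3: integration.* Multiply (16) by (17), integrate against $\chi_\delta$, and let successively $h\to0$, $T\to\infty$ and $\delta\to0$.

The terms containing $o(1)$ or $1/T$ disappear at fixed $\delta$, by (8). The term $(w+w')|Z_T|$ disappears because $p\to Du$ in $L^2$ and translations and mollifications are continuous in $L^2$. The term $w'\Pi'$ disappears by (8).

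Next, (8) bounds the norms of $\chi_\delta*(m+w)$ in $L^1$, $L^\infty$ and $L^2$ by $C$, $C\delta^{-11/10}$ and $C\delta^{-11/20}$ respectively. Together with Proposition 3.5(c), this bounds the contribution of $(m+w)\Pi'$ by

$$C\big(\delta^{3/4-11/20}+\delta^{5/4-11/10}+\omega(\delta)\big),$$

which tends to zero.

There remains $m|Z_T|$. After $h\to0$ and $T\to\infty$, its contribution is at most

$$C\int_{y\in B}\int_\Sigma\chi_\delta(y-y')\,|Z_\infty|\,dy'\,d\Lambda,$$

where $p'$ is now $Du(y')$ or $Du_\delta(y')$. Since $p\in S_y$ holds $\Lambda$-a.e., we have $|Z_\infty|\le2\operatorname{err}(y)+C\operatorname{dist}(p',S_y)$. In both cases the average of this distance is at most $Cd_{2\delta}(y)$, because the distance to $S_y$ is convex. By Proposition 3.5(c) and (14), the limit is at most $C\varepsilon$.

If $M<0$, exchange the two fields in Steps 1 and 2. In case (A) the integral is the same. In case (B) the factor (16) is at most $Cw$, and all the resulting terms disappear as above. □

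**The commutator.** Define

$$\Theta=\det(\rho_\delta*\hat H)-\rho_\delta*\det\hat H .$$

Since the determinant is a quadratic form on $2\times2$ matrices, for any matrix $X$ we have

$$\begin{aligned}\Theta(x)&=-\tfrac12\iint\rho_\delta(x-y)\rho_\delta(x-y')\det(\hat H(y)-\hat H(y'))\,dy\,dy'\\&=\det(X-\rho_\delta*\hat H(x))-\int\rho_\delta(x-y)\det(X-\hat H(y))\,dy.\end{aligned}\tag{18}$$

**LEMMA 3.8.** *For $\mu$-a.e. $x\in J$, the function $E_x$ is affine on $S_x$. For every smooth $0\le\eta\le1$ supported in the interior of $B$, $\operatorname{Lim}\int\eta\,\Theta^+\le C\varepsilon$.*

*Proof.* The first line of (18) and Lemma 3.7(A) give $\operatorname{Lim}\int\eta\Theta^-\le C\varepsilon$.

To estimate $\int\eta\Theta$, use $\det\hat H=\det H+\psi\operatorname{tr}H+\psi^2$. Put $\bar\psi=\psi(\cdot,Du)$, $\bar\psi_\delta=\rho_\delta*\bar\psi$, and $\ell=\Delta u+\mu\in L^2_{loc}$. Then $\operatorname{tr}H+m\rightharpoonup\ell$ in $L^2_{loc}$. By (9) and $\kappa^2\ge0$,

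$$\begin{aligned}\limsup_{h\to0}\int\eta\Theta\le{}&\int\eta\det D^2u_\delta-\langle\operatorname{Det}D^2u,\eta_\delta\rangle+\int(\eta\bar\psi_\delta^2-\eta_\delta\bar\psi^2)\\&+\int\big(\eta\bar\psi_\delta\,\rho_\delta*\ell-\eta_\delta\bar\psi\,\ell\big)+\int\eta_\delta\,\psi(x,p)\,d\Lambda-\int\rho_\delta*(\eta\bar\psi_\delta)\,d\mu .\end{aligned}$$

As $\delta\to0$, everything except the last two terms cancels in the limit, since $Du_\delta\to Du$ in $L^2_{loc}$. Because $\rho_\delta*\rho_\delta$ is radial, the last integrand tends $\mu$-a.e. to $\frac12\eta\,(\psi(x,p^+)+\psi(x,p^-))$. It is uniformly integrable by Proposition 3.5(c). Off $J$, the limits of the last two terms cancel.

On $J$, let $\Gamma(x)$ be $\frac12(E_x(p^+)+E_x(p^-))$ minus the mean of $E_x$ on $S_x$. By convexity $\Gamma\ge0$, with equality only if $E_x$ is affine on $S_x$. Proposition 3.5(b) and (14) give

$$\operatorname{Lim}\int\eta\Theta\le2\varepsilon-\int_J\eta\,\Gamma\,d\mu .$$

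Therefore $0\le\operatorname{Lim}\int\eta\Theta^+\le C\varepsilon-\int_J\eta\Gamma\,d\mu$. The function $\Gamma$ does not depend on $\varepsilon$, and both assertions follow. □

**The subsolution inequality.** Suppose that $u-\varphi$ has a strict maximum at an interior point $x_0$ of $B$, and that $F(P,D\varphi(x_0),x_0)<0$. Choose $B'$ in the interior of $B$ and $\varrho$ in (12) so small that

$$t(x):=-F(P,Du_\delta(x),x)>0\quad\text{on }\Sigma_\delta .$$

These choices do not depend on $\varepsilon$. On $\Sigma_\delta$ put

$$p'=Du_\delta,\qquad H'=P-F_h(P,p',x)\,I.$$

Since $\operatorname{tr}a_h=1$, this is a field of type (B). Use the second line of (18) with $X=\hat H'(x)$. Lemmas 3.7 and 3.8 give

$$\operatorname{Lim}\int_{\Sigma_\delta}\det(\hat H'-\rho_\delta*\hat H)\le C\varepsilon .$$

As $h\to0$, the matrix in this integral converges uniformly to $A+(t-\gamma_\delta)I$, where

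$$A=P-D^2u_\delta\ge0,\qquad\gamma_\delta(x)=\bar\psi_\delta(x)-\psi(x,Du_\delta(x)).$$

The determinant of the limit is at least $\det A-|\gamma_\delta|\operatorname{tr}A$. Moreover $\operatorname{tr}A\le\rho_\delta*\mu+\rho_\delta*|\ell|+C$, and $\gamma_\delta\to0$ in $L^2_{loc}$.

It remains to integrate $|\gamma_\delta|$ against $\rho_\delta*\mu$. By Lemma 3.8, for $\mu$-a.e. $y$ the function $\psi(y,\cdot)$ differs from an affine function by at most $\operatorname{err}(y)+C\operatorname{dist}(\cdot,S_y)$. Affine functions commute with averaging. Hence, for $|x-y|\le\delta$,

$$|\gamma_\delta(x)|\le2\operatorname{err}(y)+Cd_\delta(y)+C_\varepsilon\delta\,\chi_\delta*(1+|Du|)(y).$$

By Proposition 3.5(c), $\limsup_{\delta\to0}\int_{\Sigma_\delta}|\gamma_\delta|\operatorname{tr}A\le2\varepsilon$. Now (12) gives $\pi\varrho^2\le C\varepsilon$, which is false for small $\varepsilon$. This proves Theorem 3.1(i). □

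### 3.5. Stability and existence.

We prove Theorem 3.1(ii), starting with the Dirichlet problem. Subtracting $u^0$ only changes $f_h$ and $f$, so we may suppose that $u^0=0$.

For $s\in[0,1]$, consider $1-s$ times the scheme plus $s(\Delta_hu-u)$. This is a scheme of the form (3), and its limit operator satisfies all the assumptions. Let $d(x)$ be the distance to $\partial\Omega$. We claim that there are $h_0$ and $C$ such that every solution, for $h\le h_0$ and any $s$, satisfies

$$|u_h|\le C\,d^{1/3}.\tag{19}$$

We argue by scaling, as Simon [16] does for Schauder estimates. If the claim fails, there are solutions $u_j$ with $h_j\to0$ such that $N_j=\max|u_j|/d^{1/3}\to\infty$. Let the maximum be attained at $x_j$, and put $d_j=d(x_j)$. We may suppose that $s_j$ converges and that $x_j\to x_0$. We keep the notation $a,b,\beta$ for the limit coefficients. After extraction, one of three cases occurs.

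*Case 1: $d_j$ stays away from zero.* By part (i), $u_j/N_j$ converges to a nonzero viscosity solution of (1) with $f=0$, which vanishes on $\partial\Omega$. At a positive maximum or a negative minimum, a constant test function contradicts $\beta>0$.

*Case 2: $d_j\to0$ and $h_j/d_j\to0$.* By part (i), the functions $u_j(x_j+d_jz)/(N_jd_j^{1/3})$ converge in the unit ball to a viscosity solution $\bar u$ of

$$\max_\alpha a(x_0,\alpha):D^2\bar u=0 .$$

We have $|\bar u(0)|=1$ and $|\bar u|\le(1+n\cdot z)^{1/3}$, where $n$ is the inner normal to a side containing $x_0$. One of the test functions $\pm(1+n\cdot z)^{1/3}$ then contradicts $a\,n\cdot n>0$.

*Case 3: $d_j/h_j$ is bounded.* Rescale the grid to $\mathbb Z^2$ and divide by $N_jh_j^{1/3}$. In the limit we obtain a nonzero function $\bar u$ on a half-lattice or a quadrant. It satisfies $|\bar u|\le d^{1/3}$, where $d$ is now the distance to the boundary of that region, and $\max_\alpha a(x_0,\alpha):H=0$ at interior nodes. By (A.2), $\det H\le0$ at those nodes.

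Extend $\bar u$ to $\mathbb Z^2$ by odd reflection. On the lines of reflection $H_{11}=H_{22}=0$, so $\det H\le0$ everywhere. After rescaling, Proposition 3.4 shows that $\sum v^2\le Cr^{2/3}$ on a ball of radius $r$ whose center is at distance $4r$ from those lines, when $r$ is large. For bounded $r$ this estimate is trivial. Summing over dyadic distances gives $\sum_{B_R}v^2\le CR$. Lemma 3.2, with a cutoff at scale $R$, then gives $\sum_{B_{R/4}}\kappa^2\le C/R$.

Thus $\kappa=0$ everywhere, $c$ is constant, and $\bar u=cz_1z_2+\bar u_1(z_1)+\bar u_2(z_2)$. Suppose for instance that $\bar u$ vanishes on $\{z_2=0\}$. Then $\bar u_1$ is constant, and the growth bound gives $c=0$. Since $a_{22}(x_0,\alpha)>0$ for all $\alpha$, the equation makes $\bar u$ linear in $z_2$. The growth bound now gives $\bar u=0$, a contradiction.

This proves (19). For $s=1$ the scheme is linear and invertible. By (19) and the homotopy invariance of the Brouwer degree, it has a solution for $s=0$.

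By (19) and part (i), every sequence of solutions has a subsequence that converges uniformly on $\overline\Omega$ to a viscosity solution vanishing on the boundary. This solution is unique, by (A.1), $\beta>0$ and the comparison theorem [7, Theorem 3.3]. In the periodic case the proof is the same with $d$ replaced by $1$, and only Case 1 occurs. □

## 4. The variational inequality.

We now consider

$$\max\Big\{a(x):D^2u+\mathcal F(x,u,Du),\ \max_{i,\pm}\big(\pm\partial_iu+\theta_i^\pm(x)\,\partial_{3-i}u-k_i^\pm(x,u)\big)\Big\}=0.\tag{20}$$

In the scheme, $a:D^2u$ is replaced by $a_h:H$, where $a_h\to a$ uniformly. The term $\mathcal F$ is replaced by $\hat{\mathcal F}(x,u,D^+u,D^-u)$, where $\hat{\mathcal F}$ is continuous and $\hat{\mathcal F}(x,u,p,p)=\mathcal F(x,u,p)$. The four constraints are discretized by upwind differences. We assume that, for some constants $K\ge1$ and $L>0$:

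**(B.1)** $a$ is continuous, $K^{-1}I\le a_h\le KI$, and the functions $\theta_i^\pm$ and $k_i^\pm$ are Lipschitz.

**(B.2)** $|k_i^\pm|\le L$ and $k_i^++k_i^-\ge L/K$, on a range of values of $u$ that contains those of the discrete solutions.

**THEOREM 4.1.** (i) *There is $\theta_0>0$, depending only on $K$, with the following property. If (B.1) and (B.2) hold and $|\theta_i^\pm|\le\theta_0$, then every locally uniformly bounded sequence of discrete solutions, with $h\to0$, has a subsequence that converges locally uniformly to a viscosity solution of (20).*

(ii) *On the torus, assume (B.1) with $a$ Lipschitz. Let $\theta_i^\pm=0$, and let $k_i^\pm>0$ be independent of $u$. Let $\mathcal F=\max_\alpha\{b\cdot Du-\beta u+f\}$, with $b,\beta,f$ as in (A.1) and $\beta>0$, be discretized by upwind differences. Fix $K_1>\max|f|/\min\beta$. For small $h$ there is a discrete solution with $\|u_h\|_\infty<K_1$. Any choice of such solutions converges uniformly to the unique viscosity solution.*

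### 4.1. The basic estimate.

The constraints bound each difference quotient by $L$ plus $\theta_0$ times a neighboring one. Iterating from the crude bound $C/h$, we get $v\le2L$ on compact sets for small $h$, provided $\theta_0\le1/4$. In particular $\hat{\mathcal F}$, $h|H|$ and $h\kappa$ are bounded.

Put $z=-(a_h:H+\hat{\mathcal F})\ge0$. A node is *free* if $z=0$. At every other node we select an active constraint. Its direction is $b=(\pm1,\theta)$, in which case the node is of type 1, or $b=(\theta,\pm1)$, in which case it is of type 2. Define

$$T=|H|\ \text{ at free nodes},\qquad T=|Hb|\ \text{ at the other nodes},\qquad Y=1+T+\kappa .$$

**LEMMA 4.2.** *If $\theta_0$ is small in terms of $K$, then $|\lambda_2|\le CY$, and for smooth $\eta\ge0$ supported in a fixed compact set,*

$$\int\eta Y^2\le C\int\eta\,(\kappa^2-\det H+1+|H|)+Ch\|D\eta\|_\infty\int_{\operatorname{supp}\eta+B_{3h}}(Y+|H|)Y.\tag{21}$$

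*Proof.* In this proof $C_0$ denotes constants that depend only on $K$. Label the four cross differences around a node by compass directions, and set

$$\Xi=c_{NW}+c_{SE}-c_{NE}-c_{SW}.$$

Then $|\Xi|\le4\kappa$, and $\Xi$ is invariant under the symmetries of the grid.

Suppose that $b=(1,\theta)$ with $\theta\ge0$ is active at $x$. The same constraint holds as an inequality at $x-he_1$ and at $x-he_2$. Subtracting, we get

$$H_{11}+\theta c_{NW}\ge-C,\qquad c_{SE}+\theta H_{22}\ge-C.$$

Add the first inequality to $\theta$ times the second. By symmetry, at every node that is not free,

$$Hb\cdot b+\tfrac12|\theta|\,\Xi\ge-C.\tag{22}$$

The Cayley–Hamilton theorem gives

$$(a_hb^\perp\cdot b^\perp)\det H=(a_h:H)(Hb\cdot b)-a_hHb\cdot Hb.\tag{23}$$

At a node of type 1, take $b^\perp=(\mp\theta,1)$. Then $|H-H_{22}\,b^\perp\otimes b^\perp|\le C_0T$, and so

$$|z+(a_hb^\perp\cdot b^\perp)H_{22}|\le C_0T+C.$$

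Since $z\ge0$, it follows that $H_{22}\le CY$ and $|\lambda_2|\le CY$. Nodes of type 2 are symmetric.

Put $q_1=-\frac12|\theta|H_{22}$ at nodes of type 1 and $q_1=0$ elsewhere. Define $q_2$ symmetrically. At free nodes, ellipticity gives $\det H\le C-|H|^2/C_0$. Combining this with (22) and (23), and taking $\theta_0$ small, we have at all nodes

$$Y^2/C_0\le\kappa^2-\det H+C(1+|H|)+\Xi\,(q_1+q_2).\tag{24}$$

We claim that for horizontal neighbors $x$ and $x'$,

$$|q_1(x)-q_1(x')|\le C_0\theta_0\,(Y(x)+Y(x'))+C.\tag{25}$$

We may suppose that $x$ is of type 1. The values of $H_{22}$ at the two nodes differ by at most $C_0(\kappa+\kappa')$, and so do the values of $H_{12}$. If the same constraint is selected at $x'$, then (25) follows, because $\theta$ is Lipschitz and $h|H|\le C$. In the other cases it suffices to show that $|H_{22}|\le C_0(Y+Y')$.

- If $x'$ is free, this is immediate.
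- If $x'$ is of type 2, it follows from $|H'_{22}|\le T'+\theta_0|H'_{12}|$ and $|H_{12}|\le T+\theta_0|H_{22}|$.
- If $x'$ carries the opposite constraint of type 1, then (B.2) gives $h(|H_{11}|+|H'_{11}|)\ge L/(2K)$. At both nodes $|H_{11}|\le T+4\theta_0L/h$. For $\theta_0\le1/(32K)$ we get $T+T'\ge L/(4Kh)$, whereas $|H_{22}|\le4L/h$.

This proves (25).

Now $\Xi$ is the horizontal difference of the vertical differences of $c$, up to sign. Each such vertical difference is bounded by $C_0\kappa$ at both ends of its edge. Summation by parts and (25) give

$$\int\eta\,\Xi q_1\le C_0\theta_0\int\eta Y^2+C\int\eta Y+Ch\|D\eta\|_\infty\int_{\operatorname{supp}\eta+B_{3h}}(Y+|H|)Y.$$

The same holds for $q_2$. We insert these bounds in (24) and absorb the first two terms. □

The sequence is therefore tame. We also need to rescale it. Let $\ell$ be affine, let $r,M>0$, and put

$$\tilde u(x)=(u_h-\ell)(rx)/M,\qquad\tau=r^2/M.$$

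Then $\tilde u$ satisfies (21) with step $h/r$, with $\tilde Y=\tau Y$, and with $1+|H|$ replaced by $\tau^2+\tau|\tilde H|$. Such rescaled sequences are tame whenever they are bounded, $\tau$ is bounded and $h/r\to0$.

Finally, an upwind difference is a centered difference plus $\frac h2\sum_i|b_i|H_{ii}$. At a node that is not free, the active constraint therefore gives

$$b\cdot p\ge k-Chg.\tag{26}$$

### 4.2. Proof of Theorem 4.1.

Let $u$ be a limit given by Proposition 3.4. It is locally Lipschitz. Each of the five inequalities in the scheme passes to the limit, so $u$ is a supersolution by Lemma 3.6.

Suppose that $u$ is not a subsolution. After a translation, there is a quadratic polynomial $\varphi$ with $\varphi(0)=u(0)$ and $\varphi-u\ge\varepsilon|x|^2$ near $0$, for which all five terms of (20) are negative at $0$. Let $p_0=D\varphi(0)$ and $P=D^2\varphi$. Let $\mathcal K$ be the closed convex set of gradients that satisfy the constraints at $(0,u(0))$. Then $p_0$ is interior to $\mathcal K$. Set

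$$M(r)=\max_{|x|\le r}(\varphi-u)\ge\varepsilon r^2 .$$

In both cases below we choose radii $r_j\to0$. We then choose steps $h_j$ so small that $h_j/r_j\to0$ and $u_{h_j}-u=o(r_j^2)$ uniformly near $0$.

*Case 1: $M(r_j)\ge cr_j$ for some $c>0$ and some $r_j\to0$.* Rescale with $\ell=u(0)$ and $M=r_j$, so that $\tau\to0$. A subsequence converges on $\mathbb R^2$ to a Lipschitz function $\bar u$ with $D\bar u\in\mathcal K$ a.e. We have $\bar u\le p_0\cdot x$, with equality at $0$ but not everywhere, so $\bar u$ is not affine.

The function $\bar u$ is concave, because $D^2u\le GI$ and $r_jG(r_j\,\cdot)\to0$ in $L^2_{loc}$. Hence $\operatorname{Det}D^2\bar u$ is its Monge–Ampère measure, which is nonnegative. On the other hand, (21), (8) and (9) give

$$\limsup\int\eta\tilde Y^2\le-C\langle\operatorname{Det}D^2\bar u,\eta\rangle .$$

Thus the Monge–Ampère measure vanishes and $\tilde Y\to0$ in $L^2_{loc}$.

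The range of the superdifferential of $\bar u$ has zero area and contains the relative interior of its convex hull. Its closure is therefore a nondegenerate segment $I\subset\mathcal K$, which contains $p_0$. The relative interior of $I$ lies in the interior of $\mathcal K$. Up to a linear function, $\bar u$ is a concave function of one variable.

Apply Proposition 3.5 to the rescaled sequence. Since $\tilde Y\to0$, we have $R=0$ and $\mu=-\Delta\bar u\ne0$. The nonatomic part of the derivative of a monotone function does not charge its level sets. So, for $\mu$-a.e. $x$, the relative interior of $S_x$ lies in that of $I$. By Proposition 3.5(b), applied to the distance from the midpoint of $S_x$, the variable $p$ belongs to the relative interior of $S_x$ with positive probability. Hence $\Lambda$ charges the set $\{p\in\operatorname{int}\mathcal K\}$.

This is impossible. Free nodes do not contribute to $\Lambda$, since $\tilde m\le\tilde Y$ there. The other nodes satisfy (26), and the error in (26) is negligible, since $\int\tilde m\,\tilde h\tilde g\le\|\tilde h\tilde m\|_2\|\tilde g\|_2\to0$.

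*Case 2: $M(r)=o(r)$.* Since $M(r)\ge\varepsilon r^2$, there are $r_j\to0$ with $M(2r_j)\le8M(r_j)$. Rescale with $M=M(r_j)$, taking for $\ell$ the affine part of $\varphi$. We may suppose that $\tau\to\tau_0\in[0,1/\varepsilon]$. The rescaled sequence is bounded and tame in $B_2$. Let $\bar u$ be a limit, and put $\zeta=\bar u-\frac{\tau_0}2Px\cdot x$. Then

$$\zeta\le0,\qquad\zeta(0)=0,\qquad\min_{|x|\le1}\zeta=-1 .$$

We have $p=p_0+(M/r_j)\tilde p$ and $hg=(M/r_j)\tilde h\tilde g$, where $\tilde h\tilde g\le\|\tilde g\|_2\le C$ locally. By (26), $|\tilde p|\to\infty$ uniformly on the nodes that are not free. Since $\tau z\le C(1+|\tilde H|)$, estimate (8) shows that $\tau z\to0$ in $L^1_{loc}$. Also $D^\pm u_{h_j}\to p_0$ in measure, in the rescaled variables. Passing to the limit in the definition of $z$, we obtain

$$a(0):D^2\zeta=-\tau_0\big(a(0):P+\mathcal F(0,u(0),p_0)\big)\ge0\quad\text{in }B_2 .$$

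The strong maximum principle gives $\zeta=0$, a contradiction. This proves (i).

For (ii), constant test functions show that every viscosity solution is bounded by $\max|f|/\min\beta$. This remains true when $a$ is replaced by $(1-s)a+sI$, with $s\in[0,1]$. By (i), for small $h$ none of the corresponding schemes has a solution of norm exactly $K_1$.

For $s=1$ and $\|u\|_\infty=K_1$, the left-hand side of the scheme is negative at nodes where $u=K_1$ and positive at nodes where $u=-K_1$. Its negative is therefore homotopic to the identity, and degree theory gives a solution for $s=0$.

The viscosity solution is unique. Indeed, multiplying a supersolution by $t<1$ makes the constraints strict and changes the first inequality by $O(1-t)$. The comparison argument of [7, §3] then applies, and we let $t\to1$. Convergence follows from (i). □

### 4.3. The investment-consumption problem.

For two stocks, let $y_i$ be the fraction of net wealth in stock $i$, let $\nu_i>0$ be its effective transaction cost, and let $\gamma\in(0,1)$ be the exponent of the utility. The reduced value function satisfies [1, (71)], which in the open quadrant reads

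$$\max\Big\{\tilde AW+\sup_{C\ge0}\Big(\frac{C^\gamma}\gamma-C\,BW\Big),\ \max_i(\partial_iW-\nu_iBW),\ \max_i(-\partial_iW)\Big\}=0.\tag{27}$$

Here $BW=\gamma W-y\cdot DW$. The linear operator $\tilde A$ has polynomial coefficients and diffusion matrix

$$\tfrac12\sum_{i=1}^2\sigma_i^2y_i^2\,(e_i-y)\otimes(e_i-y),$$

where $\sigma_i>0$ are the volatilities.

**COROLLARY 4.3.** *Let $\mathcal O$ be a bounded open set whose closure lies in $\{y_1>0,\ y_2>0,\ y_1+y_2\ne1\}$. Fix $0<W_-<W_+$ and $K_0\ge1$. There is $\nu_0>0$ with the following property. If $\nu_1,\nu_2\le\nu_0$ and $K_0^{-1}\le\nu_1/\nu_2\le K_0$, then every sequence of solutions of the upwind nine-point scheme for (27), with $h\to0$ and values in $[W_-,W_+]$, has a subsequence that converges locally uniformly in $\mathcal O$ to a viscosity solution.*

*Proof.* The determinant of the diffusion matrix is $\frac14\sigma_1^2\sigma_2^2y_1^2y_2^2(1-y_1-y_2)^2$, so the matrix is uniformly elliptic in $\mathcal O$. After division by $1+\nu_iy_i$, the constraints have the form (20), with

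$$\theta_i^+=\frac{\nu_iy_{3-i}}{1+\nu_iy_i},\qquad k_i^+=\frac{\nu_i\gamma W}{1+\nu_iy_i},\qquad\theta_i^-=k_i^-=0 .$$

Assumptions (B.1) and (B.2) hold with $L=\gamma W_+\max_i\nu_i$ and with $K$ independent of the costs. For small $\nu_0$ we have $|\theta_i^+|\le\theta_0$. The difference quotients are at most $2L$, so the discrete values of $BW$ are at least $\gamma W_-/2$. The consumption rate $C$ may then be restricted to a bounded interval, both in the scheme and in the limit equation. Theorem 4.1(i) applies. □

*Remark 4.4.* This is an interior statement. It does not cover the axes or the line $y_1+y_2=1$, where the diffusion degenerates. The computations of [1] were made after a further change of variables that compactifies the quadrant, and we do not analyze the resulting boundary conditions.

## 5. Failure in high dimension.

The argument above is specific to the plane. In high dimension its conclusion is false as well.

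**PROPOSITION 5.1.** *On the torus of dimension $N\ge7$, consider the uniformly elliptic Bellman equation*

$$\max\Big\{\lambda_{\max}(D^2u)+\frac{\Delta u}{56}-1,\ \frac{\Delta u}7\Big\}-u=0 .$$

*Its unique viscosity solution is $u=0$. For $1/h\in4\mathbb N$, the scheme obtained by using (2) in each pair of variables has solutions that converge uniformly to $8/7$.*

*Proof.* Since $\lambda_{\max}(X)=\max_{|z|=1}Xz\cdot z$, the equation has the form (1). The function $0$ solves it, and comparison gives uniqueness.

Let $\phi$ be the function of period $4$ on $\mathbb Z$ with successive values $1,1,-1,-1$. Then $\phi(j+1)=-\phi(j-1)$. Put

$$\Phi(z)=\prod_{i=1}^7\phi(z_i),\qquad\epsilon_i=\phi(z_i)\phi(z_i+1)\in\{-1,1\}.$$

In the first seven variables, the discrete Hessian of $\Phi$ with step one is $\Phi\,(\epsilon\otimes\epsilon-3I)$. Its eigenvalues are $4\Phi$, once, and $-3\Phi$, six times. Its trace is $-14\Phi$. Any further variables add only zero eigenvalues.

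Define

$$t=\frac1{7/4-2h^2},\qquad u_h(x)=(2+h^2)\,t+h^2t\,\Phi(x/h).$$

Where $\Phi=1$, the two entries of the maximum are $\frac{15}4t-1$ and $-2t$. The first is the larger, and it equals $(2+2h^2)t=u_h$. Where $\Phi=-1$, the entries are $\frac{13}4t-1$ and $2t$. The second is the larger, because $t\le8/13<4/5$, and it equals $u_h$. Thus $u_h$ solves the scheme, and $u_h\to8/7$. □

The scheme in this example also has the correct solution $0$, but it does not distinguish that solution from the spurious ones. Whether Theorem 3.1(i) holds in dimensions three to six is left open.

## REFERENCES

[1] M. Akian, J. L. Menaldi and A. Sulem, *On an investment-consumption model with transaction costs*, SIAM J. Control Optim., 34 (1996), pp. 329–364.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] G. Awanou, *On standard finite difference discretizations of the elliptic Monge–Ampère equation*, arXiv:1311.2812.

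[4] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), pp. 271–283.

[5] A. Basti and F. Camilli, *Convergence of nonmonotone schemes to viscosity solutions via local comparison*, arXiv:2611.29522.

[6] J. F. Bonnans and H. Zidani, *Consistency of generalized finite difference schemes for the stochastic HJB equation*, SIAM J. Numer. Anal., 41 (2003), pp. 1008–1021.

[7] M. G. Crandall, H. Ishii and P. L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[8] K. Debrabant and E. R. Jakobsen, *Semi-Lagrangian schemes for linear and fully non-linear diffusion equations*, Math. Comp., 82 (2013), pp. 1433–1462.

[9] C. De Lellis, F. Otto and M. Westdickenberg, *Minimal entropy conditions for Burgers equation*, Quart. Appl. Math., 62 (2004), pp. 687–700.

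[10] X. Feng and T. Lewis, *A narrow-stencil finite difference method for approximating viscosity solutions of fully nonlinear elliptic partial differential equations with applications to Hamilton–Jacobi–Bellman equations*, arXiv:1907.10204.

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] X. Lamy and R. Tione, *Hyperbolic regularization effects for degenerate elliptic equations*, arXiv:2601.04753.

[13] K. Ma and P. A. Forsyth, *An unconditionally monotone numerical scheme for the two-factor uncertain volatility model*, IMA J. Numer. Anal., 37 (2017), pp. 905–944.

[14] T. S. Motzkin and W. Wasow, *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*, J. Math. Physics, 31 (1953), pp. 253–259.

[15] C. Reisinger, *The non-locality of Markov chain approximations to two-dimensional diffusions*, arXiv:1605.06348.

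[16] L. Simon, *Schauder estimates by scaling*, Calc. Var. Partial Differential Equations, 5 (1997), pp. 391–407.

[17] I. Smears and E. Süli, *Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients*, SIAM J. Numer. Anal., 52 (2014), pp. 993–1016.

[18] V. Šverák, *On Tartar's conjecture*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 10 (1993), pp. 405–412.
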